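\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hW}{\hat{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CPi}{\mathcal{C}(\Pi)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A short proof that contextual bandits with knapsacks\\ can be solved efficiently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal, Devanur and Li proved that contextual bandits with knapsacks, over an arbitrary policy set $\Pi$, admit an oracle-efficient algorithm with regret $O\big((\OPT/B+1)\sqrt{KT\ln(dT|\Pi|/\delta)}\big)$. We give a short proof of this theorem, with no loss in regret or oracle complexity. Taking a logarithm of the reward turns the problem into the maximization of one known concave function, so $\OPT/B$ is never estimated. Pessimistic estimates then reduce the analysis to a scalar recursion for how well the optimal policy is explored. The only outside results used are Azuma's inequality, the minimax theorem and a standard cutting plane method.
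\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} problem, a learner repeatedly sees a context, picks an action, and learns the outcome of that action alone. Often the actions also use up something scarce, such as inventory or an advertising budget. \citet{BKS} modeled such limits, without contexts, as \emph{bandits with knapsacks}, and \citet{AD} allowed concave objectives and convex constraints.

Without budgets, \citet{Dudik} showed how to compete with an arbitrary policy set that is accessible only through an optimization oracle, and \citet{Mini} greatly reduced the number of oracle calls. \citet{BLS} combined policy sets with budgets in the problem now called Contextual Bandits with Knapsacks (CBwK), and asked for an efficient algorithm. \citet{ADL}, henceforth ADL, supplied one.

The proof of ADL has several layers. A separate exploration phase estimates $\OPT/B$, which becomes the price of violating a suitably reduced budget. An induction over epochs then compares the true and empirical penalized regret of every mixed policy, in both directions. Two substantial ingredients are imported from \citet{Mini}: a uniform deviation bound for variances, and the convergence analysis of a coordinate descent method.

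We know of no other proof of their theorem. The efficient algorithms of \citet{Han} and \citet{SZSF} use regression oracles and assume realizability. The Lagrangian reduction of \citet{ISSS} needs a learner with high-probability guarantees against adaptive adversaries. The recent oracle-efficient algorithms of \citet{BH} and \citet{Marinov} bound expected regret without budgets, and carry additional logarithmic factors.

\paragraph{Main Contributions.}
We prove the theorem of ADL with a simpler algorithm and a much shorter analysis. There are three simplifications.
\begin{enumerate}
\item \emph{No price is estimated.} Let $b=B/T$, and value an average reward $R$ at $b\ln(b+R)$. At the optimum this function has slope $1/(1+\OPT/B)$, which is the exchange rate between reward and resources that one needs. The exploration phase and its analysis disappear.
\item \emph{Only one policy is tracked.} Our estimates do not overrate any policy by much, however poorly it has been explored. It therefore suffices that the optimal policy is well explored. The two-sided induction over all policies becomes a three-line recursion.
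\item \emph{The imported ingredients get proofs of a few lines.} The variance term is exactly the probability that a random list of policies, of geometric length, misses an action. A union bound over lists therefore controls it. The optimization problem has a single family of constraints, and one update with a fixed step size solves it.
\end{enumerate}

Much of the framework is inherited. Epochs, an optimization problem that balances regret against variance, and the logarithmic potential come from \citet{Mini}; our update is a step in the style of \citet{FW}. Bounding variances uniformly by sampling policies from the mixture is an idea of \citet{Dudik}, and our union bound is the Occam argument of \citet{BEHW}. From ADL we keep the violation penalty, the observation that a mixed policy can be scaled down to feasibility, and the duality argument in Lemma~\ref{lem:inner}. Logarithmic utilities play a similar normalizing role in the program of \citet{EG}. Our estimator is the logarithmic smoothing of \citet{Sakhi}, which \citet{HS} study under repeated deployment. The principle that pessimism requires coverage only of the optimal policy comes from offline learning \citep{JYW,GNP}. There coverage is a property of the given data, whereas here each epoch must secure it for the next.

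\paragraph{Organization.}
Section~\ref{sec:prelim} states the theorem, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} bounds its regret. Section~\ref{sec:cbwr}, which the main theorem does not need, treats concave objectives. The appendices prove the three lemmas whose proofs are deferred.

\section{Preliminaries and Main Results}
\label{sec:prelim}

\paragraph{CBwK.}
There are $K$ actions, $d\ge1$ resources, a horizon $T$, and a budget $B>0$ for each resource. The triples $(x_t,r_t,v_t)$ are i.i.d.\ from an unknown distribution. In round $t$ the learner sees the context $x_t$, chooses an action $a_t$, and observes the reward $r_t(a_t)\in[0,1]$ and the consumption $v_t(a_t)\in[0,1]^d$. Play ends after round $T$, or earlier if some resource runs out. A no-op action has zero reward and zero consumption.

\paragraph{Policy Set.}
$\Pi$ is a finite set of maps from contexts to actions, one of which always plays the no-op. A \emph{mixed policy} is an element of $\CPi$, the set of distributions on $\Pi$. We write $P(a|x)=\Pr_{\pi\sim P}[\pi(x)=a]$.

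\paragraph{Benchmark and Regret.}
Let $R(P)$ and $V(P)$ be the expected reward and consumption of $P$ in one round, and let $b=B/T$. Call $P$ \emph{feasible} if $V(P)\le b\one$. Fix a feasible $P^*$ of largest reward, and put
\[
\rho=R(P^*),\qquad \OPT=T\rho,\qquad \mathrm{regret}(T)=\OPT-\textstyle\sum_t r_t(a_t),
\]
where the sum is over the rounds played. Note that $\rho/b=\OPT/B$.

\paragraph{AMO.}
Given contexts $x_1,\dots,x_n$ and vectors $c_1,\dots,c_n\in[0,1]^K$, the \emph{arg max oracle} returns a $\pi\in\Pi$ maximizing $\sum_i c_i(\pi(x_i))$. After a common affine rescaling, arbitrary real vectors may be used. We charge unit time for an oracle call, a policy evaluation, or an operation on real numbers.

\paragraph{Main Results.}
We prove the following statement.

\begin{theorem}[ADL, Theorem 1]
\label{thm:main}
For every $\delta\in(0,1)$, CBwK has a polynomial-time algorithm that calls the AMO $\tilde O(d\sqrt{KT\ln|\Pi|})$ times and satisfies, with probability at least $1-\delta$,
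\[
\mathrm{regret}(T)=O\Big(\big(\tfrac{\OPT}{B}+1\big)\sqrt{KT\ln(dT|\Pi|/\delta)}\Big).
\]
\end{theorem}

If $|\Pi|=1$ or $B<1$, the trivial bound $\mathrm{regret}(T)\le\OPT$ suffices. If $B>T$, replacing $B$ by $T$ preserves $\OPT$ and changes the bound by a factor of at most two. So we assume $|\Pi|\ge2$ and $1/T\le b\le1$. Throughout,
\[
L=\big\lceil\ln\big(4(d+1)T|\Pi|/\delta\big)\big\rceil .
\]

\section{Algorithm for the CBwK problem}
\label{sec:alg}

We first merge reward and consumption into one objective. So that larger is better in every coordinate, record outcomes as $y_t(a)=(r_t(a),\one-v_t(a))$, with coordinates $0,\dots,d$. The mean outcome of $P$ is $Y(P)=(R(P),\one-V(P))$. For $y\in\mathbb R_+^{d+1}$ and $P\in\CPi$, define
\[
f(y)=\frac13\Big(b\ln(b+y_0)-2\max_{1\le j\le d}(1-y_j-b)^+\Big),
\qquad
\Reg(P)=f(Y(P^*))-f(Y(P)).
\]
The function $f$ is known to the learner, concave and nondecreasing. Since $b\ln(b+y_0)$ has slope at most $1$, for all $s\ge0$,
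\begin{equation}
\label{eq:mono}
y\le y'+s\one\quad\Longrightarrow\quad f(y)\le f(y')+s .
\end{equation}
The quantity $\Reg(P)$ controls both the loss of reward and the violation $\phi(P)=\max_j(V_j(P)-b)^+$.

\begin{lemma}
\label{lem:objective}
Every $P\in\CPi$ satisfies $\rho-R(P)\le3(1+\rho/b)\Reg(P)$ and $\phi(P)\le3\Reg(P)$. In particular, $\Reg(P)\ge0$.
\end{lemma}
\begin{proof}
Write $R=R(P)$ and $\phi=\phi(P)$. Since $\phi(P^*)=0$ and $\ln z\le z-1$,
\[
3\Reg(P)=2\phi-b\ln\frac{b+R}{b+\rho}\ \ge\ 2\phi+\frac{b(\rho-R)}{b+\rho}.
\]
This gives the first claim. Playing $P$ with probability $b/(b+\phi)$, and the no-op otherwise, is feasible. Hence $bR\le(b+\phi)\rho$, so the last fraction is at least $-\phi$. This gives the second claim.
\end{proof}

The algorithm runs in epochs $m=0,1,\dots$, with accuracy, exploration rate and length
\[
\eps_m=2^{-m},\qquad \mu_m=\eps_m/K,\qquad n_m=4^mKL,
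\qquad\text{so that}\quad \frac{L}{\mu_mn_m}=\eps_m .
\]
During epoch $m$ it holds a mixed policy $Q_m$ and draws actions from
\[
p_m(a|x)=\frac{Q_m(a|x)+\mu_m}{1+\eps_m}.
\]
When one completed epoch $m$ is under discussion, we drop the subscript from $\eps,\mu,n,p$ and write $\nu=\mu_{m+1}=\mu/2$. We write $\hE$ for the average over the $n$ records $(x,a,y(a))$ of that epoch. The estimate of $Y(P)$ is
\[
\hY_j(P)=\hE\left[\frac{P(a|x)}{\mu}\,\ln\Big(1+\frac{\mu\,y_j(a)}{p(a|x)}\Big)\right],\qquad j=0,\dots,d.
\]
We measure how poorly $Q$ explores the actions of $P$, at rate $\gamma>0$, by
\[
W_\gamma(Q,P)=\E_x\,\E_{\pi\sim P}\left[\frac{\gamma}{\gamma+Q(\pi(x)|x)}\right]\in[0,1].
\]
Let $\hW_\gamma$ be the same expression with $\hE$ in place of $\E_x$. All of $Y,\hY,W,\hW$ are linear in $P$.

The next epoch's policy must nearly match every competitor, even after the competitor receives a bonus for being poorly explored.

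\begin{center}
\fbox{\begin{minipage}{5.4in}
\centerline{\bf Optimization Problem (OP)}
\smallskip
Find $Q\in\CPi$ such that, for all $P\in\CPi$,
\[
f(\hY(P))+16\,\hW_\nu(Q,P)\ \le\ f(\hY(Q))+18\eps .
\]
\end{minipage}}

\medskip
\fbox{\begin{minipage}{5.4in}
\centerline{\bf Algorithm 1}
\smallskip
Let $Q_0$ be the no-op policy. For $m=0,1,\dots$, until play ends:
\begin{enumerate}
\item For $n_m$ rounds, observe $x_t$ and play $a_t\sim p_m(\cdot|x_t)$.
\item Let $Q_{m+1}$ solve (OP) for the records of these rounds.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Computational complexity: solving (OP) with the AMO}
\label{sec:complexity}

To solve (OP), we repeatedly find a competitor $P$ that nearly maximizes the left side, and replace $Q$ by $(Q+\nu P)/(1+\nu)$. Appendix~\ref{app:solve} gives the details and proves the following.

\begin{lemma}
\label{lem:solve}
For any records of a completed epoch, (OP) has a solution. One can be found, as an explicit mixture, in polynomial time with $O(d\nu^{-1}\ln^2(2dT))$ AMO calls.
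\end{lemma}

Epoch $m$ is completed only if $4^mKL\le T$. Over such epochs the values $\nu^{-1}=2^{m+1}K$ sum to at most $4\sqrt{KT/L}$. Algorithm~1 therefore runs in polynomial time and makes $O(d\sqrt{KT/L}\,\ln^2(2dT))$ calls, which is within the bound of Theorem~\ref{thm:main}.

\section{Regret Analysis}
\label{sec:analysis}

We analyze the run in which Algorithm~1 continues for all $T$ rounds regardless of the budget. The actual run agrees with it until a resource runs out. The next two lemmas concern one completed epoch $m$, conditioned on the earlier ones. Both follow from Markov's inequality, as shown in Appendix~\ref{app:technical}.

\begin{lemma}
\label{lem:estimate}
With probability at least $1-2(d+1)|\Pi|e^{-L}$, for all $P\in\CPi$,
\[
Y(P)-\big(2W_\mu(Q_m,P)+\eps\big)\one\ \le\ \hY(P)\ \le\ Y(P)+\eps\one .
\]
\end{lemma}

\begin{lemma}
\label{lem:cover}
With probability at least $1-2e^{-L}$, for all $Q\in\CPi$,
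\[
W_\nu(Q,P^*)\le2\hW_\nu(Q,P^*)+6\eps .
\]
\end{lemma}

The upper bound in Lemma~\ref{lem:estimate} has no variance term. For this reason we need to follow only the number $w_m=W_{\mu_m}(Q_m,P^*)$.

\begin{lemma}
\label{lem:recursion}
If the conclusions of Lemmas~\ref{lem:estimate} and~\ref{lem:cover} hold in all completed epochs, then $\Reg(Q_m)+8w_m\le272\,\eps_m$ for every epoch $m$.
\end{lemma}
\begin{proof}
For $m=0$, we have $w_0\le1$, and $\Reg(Q_0)\le1$ by \eqref{eq:mono}. If epoch $m$ is completed, then
\begin{align*}
f(Y(P^*))+8w_{m+1}
&\le f(\hY(P^*))+16\hW_\nu(Q_{m+1},P^*)+2w_m+49\eps_m
 &&\text{by Lemmas~\ref{lem:estimate}, \ref{lem:cover} and \eqref{eq:mono}}\\
&\le f(\hY(Q_{m+1}))+2w_m+67\eps_m
 &&\text{by (OP)}\\
&\le f(Y(Q_{m+1}))+2w_m+68\eps_m
 &&\text{by Lemma~\ref{lem:estimate} and \eqref{eq:mono}.}
\end{align*}
Thus $\Reg(Q_{m+1})+8w_{m+1}\le2w_m+68\eps_m$. Since $\Reg(Q_m)\ge0$, the claim for $m$ gives $w_m\le34\eps_m$. So the right side is at most $136\eps_m=272\eps_{m+1}$.
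\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to bound the regret. Let $\Gamma=2500\sqrt{KTL}$ and $\tau=\lfloor T-\Gamma/b\rfloor$, so that $\rho(T-\tau)\le(1+\rho/b)\Gamma$. If $\tau\le0$, this bounds $\OPT$ and we are done. Otherwise we show that the budget lasts through round $\tau$, and that enough reward has been collected by then.

By Azuma's inequality, except with probability $(d+1)e^{-L}$, the reward in rounds $1,\dots,\tau$ is at most $\sqrt{2TL}$ below the sum of its conditional means, and the consumption of each resource is at most $\sqrt{2TL}$ above the corresponding sum. Assume this event and the hypothesis of Lemma~\ref{lem:recursion}. There are at most $T$ epochs, so the total failure probability is at most $4(d+1)T|\Pi|e^{-L}\le\delta$.

In a round $t$ of epoch $m=m(t)$, the action follows $Q_m$ with probability $1/(1+\eps_m)\ge1-\eps_m$, and is uniform otherwise. The conditional means of its reward and consumption are therefore within $\eps_m$ of $R(Q_m)$ and $V(Q_m)$. By Lemmas~\ref{lem:objective} and~\ref{lem:recursion},
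\[
\E[r_t(a_t)\mid\text{past}]\ge\rho-817(1+\rho/b)\eps_m,
\qquad
\E[v_t(a_t)\mid\text{past}]\le(b+817\eps_m)\one .
\]
Moreover $t\le n_0+\dots+n_m\le\frac43KL/\eps_m^2$, and so
\begin{equation}
\label{eq:sum}
\sum_{t\le T}\eps_{m(t)}\le\sum_{t\le T}\sqrt{\frac{4KL}{3t}}\le3\sqrt{KTL}.
\end{equation}
Since $3\cdot817+\sqrt2<2500$, the first $\tau$ rounds use less than $\tau b+\Gamma\le B$ of each resource, and earn at least $\tau\rho-(1+\rho/b)\Gamma$. The actual run therefore includes these rounds. Later rewards are nonnegative, so
\[
\mathrm{regret}(T)\le\rho(T-\tau)+(1+\rho/b)\Gamma\le2\Big(1+\frac{\OPT}{B}\Big)\Gamma. \qedhere
\]
\end{proof}

\section{The CBwR problem}
\label{sec:cbwr}

ADL also study Contextual Bandits with concave Rewards (CBwR). There is no budget, and the aim is to maximize $g(\frac1T\sum_tv_t(a_t))$ for a known concave $g$ on $[0,1]^d$. The benchmark $P^*$ maximizes $g(V(P))$. Normalize $g$ to be $1$-Lipschitz for $\|\cdot\|_\infty$, with $g(0)=0$. Like ADL, assume that $g$ plus a linear function can be maximized in polynomial time.

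Only the outcome vector and the objective change. Write $\tilde z=(z,\one-z)$, record the outcomes $y_t(a)=\tilde v_t(a)$, replace $d+1$ by $2d$ throughout, and set
\[
f(y)=\max_{z\in[0,1]^d}\Big\{g(z)+\min_i\,(y_i-\tilde z_i)\Big\}
=\min_{\lambda}\Big\{\lambda\cdot y+\max_{z\in[0,1]^d}\big(g(z)-\lambda\cdot\tilde z\big)\Big\},
\]
where $\lambda$ ranges over probability vectors in $\mathbb R^{2d}$. The first form shows that $f$ is concave, that it satisfies \eqref{eq:mono}, and that $f(\tilde v)=\max_z\{g(z)-\|v-z\|_\infty\}=g(v)$. The second form follows from the minimax theorem and replaces \eqref{eq:dual} in the solver. Since $\Reg\ge0$ now holds by definition, Lemmas~\ref{lem:solve}--\ref{lem:recursion} carry over.

By Azuma's inequality and \eqref{eq:sum}, the average of the $v_t(a_t)$ is within $O(\sqrt{KL/T})$ of the average of the $V(Q_{m(t)})$ in every coordinate. Jensen's inequality and Lemma~\ref{lem:recursion} then give, with probability at least $1-\delta$,
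\[
g(V(P^*))-g\Big(\frac1T\sum_tv_t(a_t)\Big)=O\Big(\sqrt{K\ln(dT|\Pi|/\delta)/T}\Big).
\]
This is the bound that ADL state for CBwR, except that in their statement $\ln d$ is not multiplied by $K$.

\appendix

\section{Concentration Inequalities}

\emph{Azuma's inequality} states that a sum of at most $T$ martingale differences, each in $[-1,1]$, exceeds $\sqrt{2TL}$ with probability at most $e^{-L}$.

We need one other bound. Given the earlier epochs, the $n$ records of an epoch are i.i.d. Let $Z$ be a fixed, positive, bounded function of a record. The product of its $n$ values has mean $(\E Z)^n\le e^{n(\E Z-1)}$. By Markov's inequality, with probability at least $1-e^{-s}$,
\begin{equation}
\label{eq:markov}
\hE\ln Z\ \le\ \E Z-1+s/n .
\end{equation}

\section{Implementation Details: Solving (OP) (Proof of Lemma~\ref{lem:solve})}
\label{app:solve}

As in ADL, a cutting plane method lets the AMO maximize a concave function of a few linear statistics. We use the method of \citet{Vaidya}; see also \citet[Section~2.3]{Bubeck}.

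\begin{fact}
Let $\Lambda\subseteq[0,1]^k$ be a polytope, given by $O(k)$ inequalities, that contains a ball of radius $r$. Let $D:\Lambda\to[-M,M]$ be convex, accessed by queries that return its value and a subgradient at a point of $\Lambda$. For $0<\eta\le M$, a deterministic algorithm makes $O(k\ln\frac{2kM}{r\eta})$ queries and outputs a queried point whose value is within $\eta$ of $\min_\Lambda D$. Its other work is polynomial in $k$ and $\ln\frac{2M}{r\eta}$.
\end{fact}

\begin{lemma}
\label{lem:inner}
Let $u=0$, or let $u(P)=16\hW_\nu(Q,P)$ for a given $Q$. Then $f(\hY(P))+u(P)$ can be maximized over $\CPi$, to within $\eps$, in polynomial time with $O(d\ln(2dT))$ AMO calls. The output is supported on the policies returned by these calls.
\end{lemma}
\begin{proof}
A completed epoch has $1/\eps\le1/\mu\le n\le T$. Also $\mu/p\le2$, so $\hY(P)\in[0,2T]^{d+1}$. On this box,
\begin{equation}
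\label{eq:dual}
f(y)=\min_{\lambda\in\Lambda}\ell(\lambda,y),\qquad
3\ell(\lambda,y)=\lambda_0(b+y_0)-b+b\ln\frac b{\lambda_0}-2\sum_{j=1}^d\lambda_j(1-y_j-b),
\end{equation}
where $\Lambda=\{\lambda\ge0:\ \frac1{3T^2}\le\lambda_0\le1,\ \sum_{j\ge1}\lambda_j\le1\}$. Indeed, the best $\lambda_0$ is $b/(b+y_0)$, and the other coordinates select the largest violation, if there is one. The function $\ell$ is continuous, convex in $\lambda$ and affine in $y$. So for every nonempty $\Sigma\subseteq\Pi$, the minimax theorem gives
\begin{equation}
\label{eq:minimax}
\max_{P\in\mathcal C(\Sigma)}\big[f(\hY(P))+u(P)\big]=\min_\Lambda D_\Sigma,
\qquad\text{where }D_\Sigma(\lambda)=\max_{\pi\in\Sigma}\big[\ell(\lambda,\hY(\pi))+u(\pi)\big].
\end{equation}

For fixed $\lambda$, the last bracket is a constant plus a sum $\sum_tc_t(\pi(x_t))$ over the epoch. One AMO call thus finds a maximizing $\pi\in\Pi$, and with it the value $D_\Pi(\lambda)$ and the subgradient $\nabla_\lambda\ell(\lambda,\hY(\pi))$. Apply the Fact to $D_\Pi$ with $k=d+1$, $r=\Omega(1/d)$, $M=O(T)$ and $\eta=\eps/2$. Let $\lambda^\circ$ be the output, and let $\Sigma$ be the set of the $O(d\ln(2dT))$ policies returned.

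Every answer given during this run is also a correct answer for $D_\Sigma$. The guarantee therefore applies to $D_\Sigma$ as well, and
\[
\min_\Lambda D_\Sigma\ \ge\ D_\Sigma(\lambda^\circ)-\eps/2\ =\ D_\Pi(\lambda^\circ)-\eps/2\ \ge\ \min_\Lambda D_\Pi-\eps/2 .
\]
By \eqref{eq:minimax}, restricting $P$ to $\mathcal C(\Sigma)$ loses at most $\eps/2$. What remains is an explicit concave maximization over a simplex of dimension $|\Sigma|-1$. The Fact solves it to within $\eps/2$ without the AMO.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Using Lemma~\ref{lem:inner}, start from a $Q$ that maximizes $f(\hY(Q))$ to within $\eps$, and repeat two steps.
\begin{enumerate}
\item Find a $P$ that maximizes $G(P)=f(\hY(P))+16\hW_\nu(Q,P)-f(\hY(Q))$ to within $\eps$.
\item If $G(P)\le17\eps$, output $Q$. Otherwise replace $Q$ by $Q'=(Q+\nu P)/(1+\nu)$.
\end{enumerate}
Any output has $\max G\le18\eps$, and so solves (OP). To count the updates, consider the potential
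\[
\Phi(Q)=\Big(1+\frac1\nu\Big)f(\hY(Q))+32\,\hE\sum_{a'}\ln\big(\nu+Q(a'|x)\big).
\]
By concavity, an update changes the first term by at least $f(\hY(P))-f(\hY(Q))$. For the second term, put $z=\nu P(a'|x)/(\nu+Q(a'|x))\in[0,1]$. Then
\[
\ln\frac{\nu+Q'(a'|x)}{\nu+Q(a'|x)}\ \ge\ \ln\frac{1+z}{1+\nu}\ \ge\ \frac z2-\nu .
\]
Now $\hE\sum_{a'}z=\hW_\nu(Q,P)$ and $K\nu=\eps/2$. Each update therefore raises $\Phi$ by at least $G(P)-16\eps>\eps$. By the choice of the starting point, $\Phi$ can rise by at most $(1+1/\nu)\eps+32K\ln(1+1/\nu)$ in total. So there are $O(\nu^{-1}\ln(1+1/\nu))$ updates. Since $1/\nu\le2T$, the lemma follows.
\end{proof}

\section{Technical Lemmas for Section~\ref{sec:analysis}}
\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Fix $\pi\in\Pi$ and a coordinate $j$, and let $U=\mu\,y_j(a)\,\mathbb I\{a=\pi(x)\}/p(a|x)\ge0$. Then
\[
\hE\ln(1+U)=\mu\hY_j(\pi),\qquad \E U=\mu Y_j(\pi),\qquad
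\E U^2\le\E_x\frac{\mu^2}{p(\pi(x)|x)}\le2\mu W_\mu(Q_m,\pi).
\]
Apply \eqref{eq:markov} with $s=L$, first to $Z=1+U$ and then to $Z=1/(1+U)\le1-U+U^2$. Since $L/n=\mu\eps$, dividing by $\mu$ gives
\[
\hY_j(\pi)\le Y_j(\pi)+\eps,\qquad -\hY_j(\pi)\le-Y_j(\pi)+2W_\mu(Q_m,\pi)+\eps .
\]
Take a union bound over these $2(d+1)|\Pi|$ inequalities, and average over $\pi\sim P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For a list $S=(\pi_1,\dots,\pi_k)\in\Pi^k$ with $k\ge0$, let
\[
M_S(x)=\Pr_{\pi\sim P^*}\big[\pi(x)\notin\{\pi_1(x),\dots,\pi_k(x)\}\big]\in[0,1].
\]
Applying \eqref{eq:markov} with $s=(k+1)L$ to $Z=e^{-M_S}\le1-M_S/2$ gives
\begin{equation}
\label{eq:list}
\E M_S\le2\,\hE M_S+2(k+1)L/n .
\end{equation}
This holds for all lists at once, except with probability $\sum_{k\ge0}|\Pi|^ke^{-(k+1)L}\le2e^{-L}$.

Assume that it does, and take any $Q\in\CPi$. Draw a length $k\ge0$ with probability $\nu(1+\nu)^{-k-1}$, so that its mean is $1/\nu$. Then draw the $k$ entries of $S$ independently from $Q$. An action with $Q(a|x)=q$ is missed by the whole list with probability
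\[
\sum_{k\ge0}\frac{\nu\,(1-q)^k}{(1+\nu)^{k+1}}=\frac{\nu}{\nu+q}.
\]
Hence the average of \eqref{eq:list} over $S$ reads
\[
W_\nu(Q,P^*)\le2\hW_\nu(Q,P^*)+2(1+1/\nu)L/n .
\]
The last term is at most $6\eps$, because $L/n\le\eps$ and $L/(\nu n)=2\eps$.
\end{proof}

\end{document}
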